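\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\aux}{\operatorname{aux}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}

\title{SAT, Max2XOR and Constant Energy Gap\\
with $k^{1/2+o(1)}$ Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To be handled by a quantum annealer, a clause of $k$ literals is replaced by a
gadget made of weighted XOR constraints on at most two variables. A good gadget
has few auxiliary variables and a large energy gap. Ans\'otegui and Levy
obtained gap $4$ with $k-2$ auxiliary variables and, for $k$ a power of two, gap
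$32/k^2$ with $\log k-1$ of them.

We determine the trade-off between these two cases up to logarithmic factors,
for a single clause and when any two variables may be coupled. For large $k$ and
$k^{-2}\le\Delta\le4$, the least number of auxiliary variables of a gadget with
gap at least $\Delta$ is $\Omega(\Delta^{1/4}\sqrt k/\log k)$ and
$O(\Delta^{1/4}\sqrt k\log^{3/2}k)$. In particular, $O(\sqrt k\log^{3/2}k)$
variables suffice for gap $4$, and the exponent $1/2$ is optimal. We also show
that $k-2$ auxiliary variables allow a gap $\Omega(k/\log^3k)$, but not more
than $4(k-1)$. The new gadgets are dense, and their construction is randomized.
\end{abstract}

\section{Introduction}

\subsection*{Quantum Annealers}

A quantum annealer searches for a minimum of an Ising Hamiltonian
\[
\sum_v h_vz_v+\sum_{u<v}J_{uv}z_uz_v,\qquad z_v\in\{-1,+1\}.
\]
Two of its resources are scarce. One is the number of qubits. The other is the
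range of the biases $h_v$ and the couplings $J_{uv}$, which we take to be
$[-1,1]$. A Hamiltonian with larger coefficients has to be scaled down, and then
the energies of right and wrong answers get closer. This paper studies how one
resource can be exchanged for the other when the constraint to be encoded is a
clause $x_1\vee\dots\vee x_k$.

\subsection*{Gadgets and Energy Gaps}

Minimizing an Ising Hamiltonian is the same problem as Max2XOR, where we
maximize the weight of the satisfied constraints of the forms $v=c$ and
$u\oplus v=c$. The encoding of a clause is thus a \emph{gadget} from $k$SAT to
Max2XOR, in the sense of Trevisan et al.~\cite{TSSW}. Its \emph{energy gap}
$\Delta E$ is the energy penalty guaranteed for falsifying the clause, once all
coefficients have been scaled into $[-1,1]$. Formal definitions are in
Section~\ref{sec:prelim}.

Ans\'otegui and Levy~\cite{AL} give two families of gadgets. The Tree-like
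gadget has $\Delta E=4$ and $k-2$ auxiliary variables. The Clique-like gadget,
defined when $k$ is a power of two, has $\Delta E=32/k^2$ and $\log k-1$
auxiliary variables. For $k\le5$, their computations show that $4$ is the best
gap with $k-2$ variables, and that the gap drops when there are fewer.

We prove that both facts fail for large $k$, by polynomial factors. Let
$\aux(k,\Delta)$ be the least number of auxiliary variables of a gadget with
$\Delta E\ge\Delta$. Our main result (Corollary~\ref{cor:main}) is that there
are absolute constants $c,C>0$ such that, for large $k$ and
$k^{-2}\le\Delta\le4$,
\[
c\,\frac{\Delta^{1/4}\sqrt k}{\log k}\ \le\ \aux(k,\Delta)\ \le\
C\,\Delta^{1/4}\sqrt k\,\log^{3/2}k .
\]
This covers all the gaps between those of the two gadgets of~\cite{AL}. The same
construction can instead keep the budget of $k-2$ variables and raise the gap to
$\Omega(k/\log^3k)$, which is also optimal up to logarithmic factors. The table
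compares the gadgets. Here $\beta$ is the total weight of the constraints.

\begin{center}
\begin{tabular}{lccc}
\toprule
Gadget & Aux.\ variables & $\Delta E$ & $\beta$\\
\midrule
Clique-like~\cite{AL} & $\log k-1$ & $32/k^2$ & $\Theta(k^2)$\\
Tree-like~\cite{AL} & $k-2$ & $4$ & $3(k-1)/2$\\
Corollary~\ref{cor:upper}(1) & $O(\sqrt k\log^{3/2}k)$ & $\ge4$ & $O(k\log^3k)$\\
Corollary~\ref{cor:upper}(2) & $\le k-2$ & $\Omega(k/\log^3k)$ & $O(k\log^3k)$\\
\bottomrule
\end{tabular}
\end{center}

As in~\cite{AL}, the gap refers to one clause, and variables are counted before
any embedding into a hardware graph. The Tree-like gadget keeps the advantages
of being sparse and of having a smaller weight. Our constants are large, so the
improvement is asymptotic. The lower bound applies to all gadgets, and hence
also to those that fit a given architecture.

\subsection*{Related Work}

Chancellor et al.~\cite{Chancellor} encode a clause with $k$ auxiliary qubits.
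Up to complementing the variables, encoding a clause amounts to quadratizing the
positive monomial $x_1\cdots x_k$, which Ishikawa~\cite{Ishikawa} does with
$\lfloor(k-1)/2\rfloor$ auxiliary variables. Boros, Crama and
Rodr\'iguez-Heck~\cite{BCR} prove that $\lceil\log k\rceil-1$ variables are
necessary and sufficient when the size of the coefficients is unrestricted. We
know of no earlier gadget with constant gap and $o(k)$ auxiliary variables, and
of no earlier superlogarithmic lower bound for general gadgets with constant
gap.

Bian et al.~\cite{Bian} search by computer for Ising encodings of small
constraints with a large gap. Lackey~\cite{Lackey} finds the optimal gap, under
bounds on the coefficients, for the constraint that fixes the Hamming weight,
without auxiliary variables.

Karimi and Ronagh~\cite{KR} reduce coefficients by encoding an integer with many
digits of bounded weight. Vinci, Albash and Lidar~\cite{VAL} raise the energy
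scale by replacing each spin with several copies. Ohno and Togawa~\cite{OT} and
Radons et al.~\cite{Radons} are recent studies of coefficient reduction. Our
Lemma~\ref{lem:copies} is a version of the copying technique, combined with the
standard use of an extra spin to turn biases into couplings. Applied to the
Clique-like gadget, copying spends about $\sqrt\Delta\,k$ variables to reach gap
$\Delta$. In the range above, the optimum turns out to be the square root of
this number, up to logarithmic factors.

Koml\'os and Greenberg~\cite{KG} use random sets to isolate an element of an
unknown small set. Such families are now called selectors~\cite{DGV}, and
Lemma~\ref{lem:selector} is a routine variant of their construction. Our lower
bound uses the sunflower theorem of Alweiss et al.~\cite{ALWZ}, in the form
proved by Bell, Chueluecha and Warnke~\cite{BCW}. The idea of using a sunflower
to find many disjoint sets with equal sums goes back to Erd\H{o}s and
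S\'ark\"ozy~\cite{ES}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge3$, logarithms are in base two, $\lambda=\lceil\log k\rceil$
and $[k]=\{1,\dots,k\}$. We write $|x|$ for the number of ones of a Boolean
vector, and $\dist$ for the Hamming distance. All implicit constants are
absolute.

A \emph{Max2XOR problem} is a finite set of constraints $v=c$ or $u\oplus v=c$,
where $u,v$ are distinct Boolean variables and $c\in\{0,1\}$. Each constraint
has a positive weight. Our constructions use rational weights, and our lower
bounds hold for real weights.

\begin{definition}
An \emph{$(\alpha,\beta)$-gadget} from $k$SAT to Max2XOR is a Max2XOR problem of
total weight $\beta$, over input variables $x=(x_1,\dots,x_k)$ and auxiliary
variables $b=(b_1,\dots,b_m)$, such that the maximum over $b$ of the satisfied
weight is
\begin{enumerate}
\item equal to $\alpha$, for every $x\ne0$, and
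\item at most $\alpha-1$, for $x=0$.
\end{enumerate}
The gadget is \emph{strict} if equality holds in the second case.
\end{definition}

The \emph{spin} of a variable $v$ is $z_v=2v-1$. Negating a literal changes the
sign of its spin, so it is enough to consider the clause
$x_1\vee\dots\vee x_k$.

A constraint $v=0$ or $v=1$ of weight $w$ adds $\frac w2(1+z_v)$ or
$\frac w2(1-z_v)$, respectively, to the falsified weight. A constraint
$u\oplus v=1$ or $u\oplus v=0$ adds $\frac w2(1+z_uz_v)$ or
$\frac w2(1-z_uz_v)$. The total falsified weight therefore has the form
\begin{equation}\label{eq:falsified}
\frac\beta2+\sum_vh_vz_v+\sum_{u<v}J_{uv}z_uz_v ,
\end{equation}
where the sums include both input and auxiliary variables. We put
$J_{vu}=J_{uv}$.

\begin{definition}[\cite{AL}]
The \emph{energy gap} $\Delta E$ of a gadget is the inverse of the largest of
the numbers $|h_v|$ and $|J_{uv}|$ in~\eqref{eq:falsified}.
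\end{definition}

\section{Gadgets as Penalty Functions}

It is easier to work with the polynomial than with the constraints.

\begin{definition}
A \emph{penalty} is a function
\[
H(x,b)=E+\sum_vh_vz_v+\sum_{u<v}J_{uv}z_uz_v
\]
such that $\min_bH(x,b)=0$ for every $x\ne0$, and $\min_bH(0,b)\ge1$.
\end{definition}

Given a gadget, $\alpha$ minus the satisfied weight is a penalty, with the
biases and couplings of~\eqref{eq:falsified}. Conversely, given a penalty, take
one constraint for each nonconstant monomial. Its weight is twice the absolute
value of the coefficient, and the sign determines its right-hand side as above.
The total weight is
\[
\beta=2\sum_v|h_v|+2\sum_{u<v}|J_{uv}|,
\]
and the satisfied weight is $\beta/2+E-H$. This is a gadget with
$\alpha=\beta/2+E$, and it is strict when $\min_bH(0,b)=1$. Every gadget has
$m\ge1$, because $\min_bH(x,b)$ is a multilinear polynomial of degree $k\ge3$.

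Large coefficients can be spread over several copies of the auxiliary variables.
The next lemma gives the cost of doing so.

\begin{lemma}\label{lem:copies}
Let $H$ be a penalty with $N$ auxiliary variables. Suppose that every variable
$v$, input or auxiliary, is given a \emph{load} $a_v>0$ such that, with
$A=\sum_va_v$,
\begin{equation}\label{eq:loads}
|J_{uv}|\le9\,a_ua_v,\qquad |h_v|\le9\,a_vA .
\end{equation}
Let $\Delta>0$ satisfy $\sqrt\Delta\le A$ and $3\sqrt\Delta\,a_{x_i}\le1$ for all
$i$. Then there is a strict gadget with $\Delta E\ge\Delta$,
$\beta\le27A^2+1$, and at most $N+1+6\sqrt\Delta\,A$ auxiliary variables.
\end{lemma}

\begin{proof}
Regard $H$ as a function of the vector $z$ of all spins. Add an auxiliary spin
$z_0$ and define
\[
H'=E+z_0\sum_vh_vz_v+\sum_{u<v}J_{uv}z_uz_v+\frac{1-z_0}2 .
\]
This equals $H(z)$ when $z_0=1$, and $H(-z)+1$ when $z_0=-1$. Since $H\ge0$, the
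minimum of $H'$ over the auxiliary spins is $0$ for $x\ne0$, and at least $1$
for $x=0$. In the latter case the value $1$ is attained with $z_0=-1$, because
the complement of $x=0$ satisfies the clause.

Put $n_v=\lceil3\sqrt\Delta\,a_v\rceil$ and $n_0=\lceil3\sqrt\Delta\,A\rceil$.
For the inputs we have $n_{x_i}=1$. Replace each auxiliary spin $z_v$, including
$z_0$, with the average of $n_v$ new spins. The result is a multilinear
quadratic polynomial with at most $N+1+6\sqrt\Delta\,A$ auxiliary spins.

The replacement does not change the minimum for any fixed $x$. Indeed, the
averages lie in $[-1,1]^{N+1}$, the multilinear function $H'$ attains its
minimum on this cube at a vertex, and every vertex is obtained by giving equal
values to the copies of each spin.

The new nonconstant coefficients have absolute values
\[
\frac{|J_{uv}|}{n_un_v}\le\frac1\Delta,\qquad
\frac{|h_v|}{n_vn_0}\le\frac1\Delta,\qquad
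\frac1{2n_0}\le\frac1\Delta ,
\]
where the last inequality uses $n_0\ge3\sqrt\Delta\,A\ge3\Delta$. Hence
$\Delta E\ge\Delta$. The replacement preserves the sum of these absolute values,
so $\beta\le2(\frac92A^2+9A^2+\frac12)$.
\end{proof}

\section{New Gadgets with Few Auxiliary Variables}

The simplest penalty for a clause is $(|x|-n)^2$, where the auxiliary variables
encode an integer $n\ge1$. Its coefficients reach order $k^2$, and
Lemma~\ref{lem:copies} spends order $k$ variables to bring them down to a
constant. If we require $n\ge s$ instead, we can divide the square by $s^2$, and
the cost falls to order $k/s$. However, the assignments with $1\le|x|<s$ are
then wrongly penalized.

We accept these assignments through a second mechanism. It exhibits sets that
contain exactly one true input, together with a pointer to that input. About $s$
sets will be enough, and balancing $s$ against $k/s$ gives $\sqrt k$.

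\subsection{Selectors and Codes}

We need two standard combinatorial objects.

\begin{lemma}\label{lem:selector}
For every integer $1\le r\le k$ there is a list $\mathcal G_r$ of $160r\lambda$
subsets of $[k]$, each of size at most $8k/r$, with the following property. For
every $X\subseteq[k]$ with $r\le|X|<2r$, at least $8r\lambda$ members $G$ of the
list satisfy $|G\cap X|=1$.
\end{lemma}

\begin{proof}
Generate the members independently. To generate one, include each element of
$[k]$ independently with probability $1/(2r)$, and replace the result with the
empty set if its size exceeds $8k/r$. By Markov's inequality, the replacement
occurs with probability at most $1/16$.

Fix $X$. Before the replacement, a set meets $X$ in exactly one element with
probability
\[
\frac{|X|}{2r}\Big(1-\frac1{2r}\Big)^{|X|-1}
\ge\frac12\Big(1-\frac1{2r}\Big)^{2r-1}\ge\frac1{2e}.
\]
After it, the probability is at least $\frac1{2e}-\frac1{16}>\frac1{10}$. The
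expected number of such members is therefore at least $16r\lambda$. By the
Chernoff bound, there are fewer than $8r\lambda$ with probability at most
$e^{-2r\lambda}$. There are at most $k^{2r-1}\le2^{2r\lambda}/k$ sets $X$, so the
list fails with probability at most $1/k$.
\end{proof}

\begin{lemma}\label{lem:code}
There are words $c_1,\dots,c_k\in\{0,1\}^{8\lambda}$ with
$\dist(c_i,c_j)>2\lambda$ for all $i\ne j$.
\end{lemma}

\begin{proof}
This is Gilbert's greedy argument~\cite{Gilbert}. By Hoeffding's inequality, a
ball of radius $2\lambda$ contains at most a fraction $e^{-\lambda}<1/k$ of all
words. Hence, while fewer than $k$ words have been chosen, some word lies
outside all their balls.
\end{proof}

We fix these lists and words from now on.

\subsection{Pointer Terms}

\begin{definition}
Given $G\subseteq[k]$, a number $F\ge|G|$, and auxiliary Boolean variables
$\sigma$ and $p=(p_1,\dots,p_{8\lambda})$, define the quadratic polynomial
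\[
\Pi_G=\sigma+\frac F\lambda\,(1-\sigma)\sum_{\ell=1}^{8\lambda}p_\ell
+\sum_{i\in G}x_i\,\delta_i(\sigma,p),
\]
where
\[
\delta_i(\sigma,p)=\frac1\lambda\sum_{\ell=1}^{8\lambda}
\big(c_{i\ell}\,\sigma+(1-2c_{i\ell})\,p_\ell\big)-\sigma .
\]
\end{definition}

The variable $\sigma$ switches the term on, and $p$ is the pointer.

\begin{lemma}\label{lem:pointer}
On Boolean assignments, we have:
\begin{enumerate}
\item $\Pi_G\ge0$.
\item If $x=0$, then $\Pi_G\ge\sigma$.
\item If $\sigma=0$ and $p=0$, then $\Pi_G=0$.
\item If $i$ is the only element of $G$ with $x_i=1$, and $\sigma=1$, $p=c_i$,
then $\Pi_G=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\sigma=0$. Then $\delta_i\ge-|p|/\lambda$, and so
$\Pi_G\ge(F-|G|)\,|p|/\lambda\ge0$. Suppose now that $\sigma=1$. Then
\begin{equation}\label{eq:on}
\Pi_G=1+\sum_{i\in G}x_i\Big(\frac{\dist(c_i,p)}\lambda-1\Big).
\end{equation}
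By Lemma~\ref{lem:code}, at most one word $c_i$ is at distance less than
$\lambda$ from $p$. Thus at most one summand is negative, and it is at least
$-1$. This proves the first statement.

The second and third statements are immediate from the definition, and the
fourth follows from~\eqref{eq:on}.
\end{proof}

\subsection{A Selector-Like Gadget}

The expensive coefficient of a pointer term is $F/\lambda$. The list
$\mathcal G_r$ gets longer as $r$ grows, but its sets get smaller. Moreover,
many of them can be switched on together, so each needs to carry only a small
part of the penalty. As a result, all the lists will have the same total load.

\begin{definition}\label{def:Hs}
Let $s$ be an integer with $1\le s\le\sqrt k$. Let $\mathcal G$ be the
concatenation of the lists $\mathcal G_r$, over the powers of two
$r=1,2,4,\dots$ with $r<s$. Members of $\mathcal G$ are regarded as distinct even
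if they are equal as sets. Give each $G\in\mathcal G_r$ its own variables
$\sigma_G,p_G$, and the parameters
\[
w_G=\frac1{8r\lambda},\qquad F_G=\frac{8k}r .
\]
Let $\Pi_G$ be the pointer term formed with $F_G$, $\sigma_G$ and $p_G$. With
further auxiliary variables $\tau,d_0,\dots,d_\lambda$, define
\[
\theta=\tau+\sum_{G\in\mathcal G}w_G\,\sigma_G,\qquad
D=\frac1s\Big(\sum_{i=1}^kx_i-s\tau-\sum_{j=0}^\lambda2^jd_j\Big),
\]
and
\[
H_s=(1-\theta)^2+2D^2+2\sum_{G\in\mathcal G}w_G\,\Pi_G .
\]
The squares are made multilinear using $v^2=v$.
\end{definition}

\begin{lemma}\label{lem:penalty}
$H_s$ is a penalty.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pointer}(1), all the summands of $H_s$ are nonnegative. We
distinguish three cases.

If $x=0$, then $D^2\ge\tau$, and $\Pi_G\ge\sigma_G$ by
Lemma~\ref{lem:pointer}(2). Therefore, for all values of the auxiliary
variables,
\[
H_s\ge(1-\theta)^2+2\theta=1+\theta^2\ge1 .
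\]

If $|x|\ge s$, set $\tau=1$, let the $d_j$ be the binary digits of $|x|-s$, and
set every $\sigma_G$ and $p_G$ to zero. Then $\theta=1$ and $D=0$, and all the
pointer terms vanish by Lemma~\ref{lem:pointer}(3). Hence $H_s=0$.

If $1\le|x|<s$, let $r$ be the power of two with $r\le|x|<2r$. Then $r<s$. By
Lemma~\ref{lem:selector}, we can choose exactly $8r\lambda$ members of
$\mathcal G_r$, each containing exactly one index $i$ with $x_i=1$. For each
chosen $G$, set $\sigma_G=1$ and $p_G=c_i$, where $i$ is that index. Set the
other $\sigma_G$ and $p_G$ to zero, set $\tau=0$, and let the $d_j$ be the binary
digits of $|x|$. Again $\theta=1$ and $D=0$, and all the pointer terms vanish by
Lemma~\ref{lem:pointer}(3) and~(4). Hence $H_s=0$.
\end{proof}

\begin{lemma}\label{lem:loads}
The penalty $H_s$ has $N\le\lambda+2+2880\,(s-1)\lambda^2$ auxiliary variables.
It admits loads that satisfy~\eqref{eq:loads}, with $a_{x_i}=1/s$ and
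\[
k/s\ \le\ A\ \le\ 6k/s+1440\,\sqrt k\,\lambda^{3/2}.
\]
\end{lemma}

\begin{proof}
The list $\mathcal G_r$ contributes $160r\lambda(8\lambda+1)\le1440\,r\lambda^2$
variables, and the powers of two below $s$ add up to at most $2(s-1)$. This
gives the bound on $N$.

For $G\in\mathcal G_r$, put $\gamma_G=\sqrt{w_GF_G}=\frac1r\sqrt{k/\lambda}$.
Since $s\le\sqrt k$, we have
\begin{equation}\label{eq:wgamma}
w_G\le\gamma_G/s\le\gamma_G .
\end{equation}
Assign the loads as follows:
\[
\begin{array}{c|ccccc}
v & x_i & d_j & \tau & \sigma_G & p_{G,\ell}\\ \hline
a_v & 1/s & 2^j/s & 1 & \gamma_G & \gamma_G/\lambda
\end{array}
\]
The inputs have total load $k/s$. The $d_j$ have total load less than $4k/s$,
and $a_\tau\le k/s$. The variables of each list $\mathcal G_r$ have total load
\[
160r\lambda\cdot\frac9r\sqrt{k/\lambda}=1440\sqrt{k\lambda},
\]
and there are at most $\lambda$ lists. This gives the bounds on $A$. Note also
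that $A\ge1$.

To check~\eqref{eq:loads}, first write $H_s$ in the Boolean variables, as a
constant plus $\sum_vL_v\,v+\sum_{u<v}M_{uv}\,uv$.

In each of the linear forms $\theta$ and $D$, the coefficient of a variable $v$
has absolute value at most $a_v$, by~\eqref{eq:wgamma}. Hence $(1-\theta)^2$
contributes at most $2a_ua_v$ to $|M_{uv}|$, and at most $a_v^2+2a_v\le3a_vA$ to
$|L_v|$. The contributions of $2D^2$ are at most $4a_ua_v$ and $2a_vA$.

The monomials of $2w_G\Pi_G$ are the following, where $i\in G$ and we again
use~\eqref{eq:wgamma}:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l}
\text{monomial} & \text{absolute value of its coefficient}\\ \hline
\sigma_G\,x_i & 2w_G\big|\,|c_i|/\lambda-1\big|\le14\,w_G
                \le14\,a_{\sigma_G}a_{x_i}\\
p_{G,\ell}\,x_i & 2w_G/\lambda\le2\,a_{p_{G,\ell}}a_{x_i}\\
\sigma_G\,p_{G,\ell} & 2w_GF_G/\lambda=2\,a_{\sigma_G}a_{p_{G,\ell}}\\
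\sigma_G & 2w_G\le2\,a_{\sigma_G}A\\
p_{G,\ell} & 2w_GF_G/\lambda\le2\,a_{p_{G,\ell}}A
\end{array}
\]
Each of them contains a variable that belongs only to $G$, so no monomial occurs
in two pointer terms. Altogether, $|M_{uv}|\le20\,a_ua_v$ and
$|L_v|\le7\,a_vA$.

Substituting $v=(1+z_v)/2$ gives $J_{uv}=M_{uv}/4$ and
$h_v=L_v/2+\sum_{u\ne v}M_{uv}/4$, where $M_{vu}=M_{uv}$. Thus
$|J_{uv}|\le5\,a_ua_v$ and $|h_v|\le(7/2+5)\,a_vA$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $s$ be an integer with $1\le s\le\sqrt k$, and let $0<\Delta\le s^2/9$. There
is a strict $(\alpha,\beta)$-gadget from $k$SAT to Max2XOR with
$\Delta E\ge\Delta$ and $\alpha\le\beta=O(k^2/s^2+k\log^3k)$, whose number of
auxiliary variables is
\[
O\Big(\log k+(s-1)\log^2k+\frac{\sqrt\Delta\,k}s
+\sqrt{\Delta k}\,\log^{3/2}k\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:penalty}, $H_s$ is a penalty. The loads of
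Lemma~\ref{lem:loads} satisfy $3\sqrt\Delta\,a_{x_i}=3\sqrt\Delta/s\le1$ and
$A\ge k/s\ge s\ge\sqrt\Delta$. So Lemma~\ref{lem:copies} applies, and it remains
to insert the bounds on $N$ and $A$.
\end{proof}

The only random ingredient of the gadget is the choice of the lists. By the
proof of Lemma~\ref{lem:selector}, a random choice is good for all inputs
simultaneously with probability at least $1-\lambda/k$. One good choice serves
for every clause of length $k$.

\begin{corollary}\label{cor:upper}
For all sufficiently large $k$, we have:
\begin{enumerate}
\item For every $\Delta$ with $k^{-2}\le\Delta\le4$, there is a strict gadget
with $\Delta E\ge\Delta$ and $O(\Delta^{1/4}\sqrt k\log^{3/2}k)$ auxiliary
variables. For $\Delta=4$, it has $\beta=O(k\log^3k)$.
\item There is a strict gadget with at most $k-2$ auxiliary variables,
$\Delta E=\Omega(k/\log^3k)$ and $\beta=O(k\log^3k)$.
\end{enumerate}
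\end{corollary}

\begin{proof}
For the first statement, put $T=\Delta^{1/4}\sqrt k$, so that
$1\le T\le\sqrt{2k}$, and take $s=\lceil T/\lambda\rceil$. For large $k$ we have
$s\le\sqrt k$ and $k/\lambda^2\ge18$. The latter gives
$s^2\ge\sqrt\Delta\,k/\lambda^2\ge9\Delta$, so Theorem~\ref{thm:upper} applies.
The first three terms of its bound are $O(T\lambda)$, and the last one is at
most $\sqrt2\,T\lambda^{3/2}$. When $\Delta=4$ we have $k^2/s^2\le k\lambda^2$,
which gives the bound on $\beta$.

For the second statement, take $s=\lfloor\sqrt k\rfloor\ge\sqrt k/2$ and
$\Delta=\varepsilon k/\lambda^3$, where $0<\varepsilon\le1/36$. The number of
auxiliary variables is $O(\sqrt k\,\lambda^2+\sqrt\varepsilon\,k)$. This is at
most $k-2$ when $\varepsilon$ is a small enough constant and $k$ is large.
\end{proof}

\section{Bounding the Energy Gap of Any Gadget}

In this section we fix an arbitrary gadget, not necessarily strict, with $m\ge1$
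auxiliary variables. Multiply its penalty by $\Delta E$, so that all biases and
couplings lie in $[-1,1]$. Let $z\in\{\pm1\}^k$ now denote only the input spins,
and let $y\in\{\pm1\}^m$ denote the auxiliary spins. The scaled penalty is
\[
\mathcal H(z,y)=q(z)+y^{\mathsf T}Wz+Q(y),
\]
where $W\in[-1,1]^{m\times k}$, the polynomials $q$ and $Q$ are multilinear and
quadratic, and the constant term is placed in $q$. In particular,
$|Q(y)|\le m(m+1)/2\le m^2$.

For $U\subseteq[k]$, let $\one_U$ be its indicator vector, and let $z^U$ be the
corresponding vector of spins. Then $\min_y\mathcal H(z^U,y)=0$ for
$U\ne\emptyset$, and
\[
\Gamma:=\min_y\mathcal H(z^\emptyset,y)\ge\Delta E .
\]
Let $q_{ij}$ be the coefficient of $z_iz_j$ in $q$. For disjoint sets $U$ and
$V$, define
\begin{equation}\label{eq:B}
B(U,V)=q(z^{U\cup V})-q(z^U)-q(z^V)+q(z^\emptyset)
=4\sum_{i\in U}\sum_{j\in V}q_{ij}.
\end{equation}

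The argument has three steps. If two disjoint sets of inputs act almost equally
on the auxiliary spins, the coupling $B$ between them is at least about
$\Gamma$. The coupling between any two disjoint sets is $O(m^2)$. Finally, there
are about $k/m$ disjoint sets that all act almost equally.

\begin{lemma}\label{lem:pair}
For disjoint nonempty sets $U,V\subseteq[k]$,
\[
\Gamma\le B(U,V)+2\,\|W(\one_U-\one_V)\|_1 .
\]
In particular, $\Gamma\le4(m+1)$.
\end{lemma}

\begin{proof}
Put $\eta=\|W(\one_U-\one_V)\|_1$. Choose $y$ and $y'$ such that
$\mathcal H(z^U,y)=\mathcal H(z^V,y')=0$. Subtracting these two zero terms, we
get
\[
\mathcal H(z^V,y)+\mathcal H(z^U,y')=(y'-y)^{\mathsf T}W(z^U-z^V)\le4\eta .
\]
By symmetry, we may assume that $\mathcal H(z^V,y)\le2\eta$. For this fixed $y$,
the function $\mathcal H(z,y)-q(z)$ is affine in $z$. Since
$z^{U\cup V}+z^\emptyset=z^U+z^V$, it follows that
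\begin{align*}
B(U,V)&=\mathcal H(z^{U\cup V},y)-\mathcal H(z^U,y)-\mathcal H(z^V,y)
+\mathcal H(z^\emptyset,y)\\
&\ge0-0-2\eta+\Gamma .
\end{align*}
For $U=\{1\}$ and $V=\{2\}$ we have $B(U,V)\le4$ and $\eta\le2m$, which gives the
last claim.
\end{proof}

\begin{lemma}\label{lem:range}
For disjoint sets $U,V\subseteq[k]$, we have $B(U,V)\le250\,m^2$.
\end{lemma}

\begin{proof}
Let $\phi(z)=\|Wz\|_1$, so that $\min_yy^{\mathsf T}Wz=-\phi(z)$. We know that
$|Q|\le m^2$ and, by Lemma~\ref{lem:pair}, that
$0\le\min_y\mathcal H(z,y)\le\Gamma\le8m^2$. Hence
\begin{equation}\label{eq:close}
|q(z)-\phi(z)|\le9m^2\qquad\text{for all }z\in\{\pm1\}^k .
\end{equation}
As $\phi$ is even, \eqref{eq:close} also holds for the even part of $q$,
\[
\bar q(z)=\frac{q(z)+q(-z)}2=q_0+\sum_{i<j}q_{ij}z_iz_j .
\]
We use the different ways in which $\phi$ and $\bar q$ scale to bound
$\rho=\max_{z\in\{\pm1\}^k}\phi(z)$.

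Every row $W_j$ of $W$ has entries in $[-1,1]$, so
$\|W_j\|_2^2\le\|W_j\|_1\le\rho$. The last inequality follows by evaluating
$\phi$ at the signs of $W_j$. For uniformly random $z$, the Cauchy--Schwarz
inequality then gives $\Ex\,\phi(z)\le\sum_j\|W_j\|_2\le m\sqrt\rho$. Therefore
\[
q_0=\Ex\,\bar q(z)\le m\sqrt\rho+9m^2 .
\]

Now let $z^*\in\{\pm1\}^k$ satisfy $\phi(z^*)=\rho$. Obtain $\xi$ from $z^*$ by
flipping each coordinate independently with probability $1/4$. Then
$\Ex\,\xi=z^*/2$, and $\Ex\,\xi_i\xi_j=z^*_iz^*_j/4$ for $i\ne j$. By the
convexity of $\phi$,
\begin{align*}
\frac\rho2\ \le\ \Ex\,\phi(\xi)\ \le\ \Ex\,\bar q(\xi)+9m^2
&=\frac34\,q_0+\frac14\,\bar q(z^*)+9m^2\\
&\le\frac34\,m\sqrt\rho+\frac\rho4+18m^2 .
\end{align*}
Thus $\rho\le3m\sqrt\rho+72m^2$. This forces $\sqrt\rho\le11m$, and hence
$\rho\le105m^2$. By~\eqref{eq:close}, all values of $q$ lie in
$[-9m^2,114m^2]$, and~\eqref{eq:B} gives $B(U,V)\le246m^2$.
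\end{proof}

A \emph{sunflower with $p$ petals} is a family of $p$ distinct sets whose
pairwise intersections are all equal to one set, called the \emph{core}. We use
the following published result.

\begin{theorem}[Bell, Chueluecha and Warnke~\cite{BCW}]\label{thm:sunflower}
There is a constant $C_0\ge4$ such that, for all integers $p,t\ge2$, every family
of at least $(C_0\,p\log t)^t$ distinct sets of size $t$ contains a sunflower
with $p$ petals.
\end{theorem}

\begin{lemma}\label{lem:petals}
Let $t=8m\lambda$ and $R=4C_0\,t\log t$. Suppose that $R\le k$, and let
$n=\lfloor k/R\rfloor$. Then there are $2n$ pairwise disjoint nonempty subsets of
$[k]$, any two of which, $U$ and $V$, satisfy
\[
\|W(\one_U-\one_V)\|_1\le\frac1{4k^2}.
\]
\end{lemma}

\begin{proof}
The hypothesis implies $m\le t\le k$. All the vectors $W\one_S$, for
$S\subseteq[k]$, lie in $[-k,k]^m$. Partition this cube into boxes of side
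$1/(4k^3)$. The number of boxes is $(8k^4)^m\le k^{8m}\le2^t$, and two points of
one box are at $\ell_1$-distance at most $m/(4k^3)\le1/(4k^2)$.

By the pigeonhole principle, some box contains $W\one_S$ for at least
\[
2^{-t}\binom kt\ge\Big(\frac k{2t}\Big)^t\ge(C_0\cdot2n\log t)^t
\]
sets $S$ of size $t$. By Theorem~\ref{thm:sunflower}, $2n$ of these sets form a
sunflower. Remove the core from each of them. The resulting sets are pairwise
disjoint. They are nonempty, because the original sets are distinct and have the
same size. Removing the core does not change the differences
$\one_S-\one_{S'}$, so the required bound holds.
\end{proof}

\begin{theorem}\label{thm:lower}
Every gadget from $k$SAT to Max2XOR with $m$ auxiliary variables satisfies
\[
\Delta E\le4(m+1)\qquad\text{and}\qquad
\Delta E=O\Big(\frac{m^4\log^4k}{k^2}\Big).
\]
\end{theorem}

\begin{proof}
Since $\Delta E\le\Gamma$, the first bound is in Lemma~\ref{lem:pair}. If $m>k$,
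it implies the second, as $4(m+1)\le8m^4/k^2$. The second bound is also clear if
$\Gamma<k^{-2}$. So assume that $m\le k$ and $\Gamma\ge k^{-2}$. The number $R$
of Lemma~\ref{lem:petals} is then $O(m\log^2k)$, and it suffices to prove that
\begin{equation}\label{eq:goal}
\Gamma\le2000\,m^2R^2/k^2 .
\end{equation}

If $R>k$, this follows from $\Gamma\le8m^2$. Otherwise, let
$U_1,\dots,U_n,V_1,\dots,V_n$ be the sets given by Lemma~\ref{lem:petals}, where
$n\ge k/(2R)$. By Lemma~\ref{lem:pair},
\[
B(U_i,V_j)\ge\Gamma-\frac1{2k^2}\ge\frac\Gamma2\qquad\text{for all }i,j .
\]
By~\eqref{eq:B}, $B$ is additive in each argument over disjoint unions. Using
Lemma~\ref{lem:range}, we obtain
\[
\frac{n^2\,\Gamma}2\le\sum_{i,j}B(U_i,V_j)
=B\Big(\bigcup_iU_i,\ \bigcup_jV_j\Big)\le250\,m^2 ,
\]
and~\eqref{eq:goal} follows.
\end{proof}

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $k$
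and all $\Delta$ with $k^{-2}\le\Delta\le4$,
\[
c\,\frac{\Delta^{1/4}\sqrt k}{\log k}\ \le\ \aux(k,\Delta)\ \le\
C\,\Delta^{1/4}\sqrt k\,\log^{3/2}k .
\]
\end{corollary}

\begin{proof}
For the lower bound, solve the second inequality of Theorem~\ref{thm:lower} for
$m$. The upper bound is Corollary~\ref{cor:upper}(1).
\end{proof}

Theorem~\ref{thm:lower} also shows that a gadget with $O(\log k)$ auxiliary
variables has $\Delta E=O(k^{-2}\log^8k)$. The small gap of the Clique-like
gadget is therefore unavoidable, up to logarithmic factors. With at most $k-2$
auxiliary variables the theorem gives $\Delta E\le4(k-1)$, so the gap in
Corollary~\ref{cor:upper}(2) is within a factor $O(\log^3k)$ of the best
possible.

\section{Conclusions}

When any two variables may be coupled, $k^{1/2+o(1)}$ auxiliary variables are
necessary and sufficient to give a clause of $k$ literals the energy gap of the
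Tree-like gadget. More generally, for gaps between $k^{-2}$ and $4$, the best gap
grows as the fourth power of the number of auxiliary variables, up to
logarithmic factors.

Several questions remain open. The bounds of Corollary~\ref{cor:main} differ by
a factor $O(\log^{5/2}k)$. For gaps $\Delta=k^a$ with $0<a<1$,
Theorems~\ref{thm:upper} and~\ref{thm:lower} do not determine the exponent of
$\aux(k,\Delta)$. Finally, our gadgets couple every pair of inputs, so they are
suited to densely connected machines. We do not know how sparse a gadget with
constant gap and $k^{1/2+o(1)}$ auxiliary variables can be.

\end{document}
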